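# The Exact Worst-Case Loss of Artificial References in Model Predictive Control Under Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, the references admitted by a model predictive controller with an artificial reference are compared with those that any controller can track. The plant is linear and controllable, the constraints form a symmetric polytope, and the reference comes from a marginally stable linear exosystem of order $q$ satisfying the usual rank condition. The worst-case scaling factor between the two sets is shown to equal a Lebesgue constant of the frequencies in the artificial reference. This factor is at most $\sqrt q$, and one suitable solution of the regulator equations already guarantees $\sqrt q$. Then, the cost of reducing the factor is determined. For $q/2$ rationally independent sinusoids, reaching a worst-case factor $\rho\in(1,\sqrt q]$ takes $\exp\big(\Theta(\frac{q}{\rho^2}\log\frac{\rho^2}{\rho-1})\big)$ frequencies, even if they are chosen for the plant. For these references, $q^{3-\delta}$ frequencies give asymptotically no improvement. Finally, a large loss is shown to occur for random plants with input saturation only.

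## I. Introduction

Model predictive control (MPC) for tracking stays feasible under reference changes because it optimizes over an artificial steady state [2]. For a periodic reference, this steady state can be an arbitrary periodic trajectory [3], so the number of variables grows with the period. Recent controllers use only the frequencies of the reference [1], [4], [5]. In particular, Han, Hou, Zhang, Shi and Zhao [1] generate the artificial reference with the exosystem and one solution of the regulator equations. Their example needs 8 additional variables where [3] needs 192. This raises a question: *how many trackable references does the saving give up, and how many variables are needed to recover them?*

Some loss is known to be possible. Regulation under saturation is studied in [6], and the freedom in the regulator equations of over-actuated plants is exploited in [7]. The closest work is [8], where polynomial steady states are computed numerically to enlarge the set of trackable signals. Third-harmonic injection in three-phase inverters is a familiar instance. To our knowledge, neither the size of the loss nor the cost of removing it has been determined.

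The question leads to the invariant uniform approximation property of Bożejko and Pełczyński [9] and Bourgain [10]. For $q$ given frequencies, it provides a trigonometric polynomial with unit coefficients there, $L^1$ norm at most $1+\varepsilon$, and at most $(c/\varepsilon)^{2q}$ terms; see [11, Theorem 6]. For norm $\rho$, lower bounds of the form $\exp(cq/\rho^2)$ are known from Banach space theory [12]. We determine the order of the exponent for all $1<\rho\le\sqrt q$. For large $\rho$, it exceeds $q/\rho^2$ by a factor $\log\rho$.

Under (A1)–(A4) below, the following results are obtained.

- The worst-case loss is found exactly for every exosystem and every set of artificial frequencies. One plant with two inputs is nearly worst for all these sets at once.
- The admissible set of [1] loses at most a factor $\sqrt q$ if the regulator equations are solved suitably. The order $\sqrt q$ is sharp.
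- The frequency sets that lose nothing on any plant are characterized. For independent sinusoids, matching bounds on the number of frequencies are proved, with exact asymptotic constants for polynomial budgets away from certain thresholds.

Section II defines the loss, and Section III computes its worst case. Section IV treats periodic and non-periodic references. Section V gives examples, and Section VI concludes.

**Notation:** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_j$ is the $j$th unit vector. For $\alpha\in\mathbb Z^d$, $|\alpha|=\sum_j|\alpha_j|$. The time average of $f$ is $\langle f\rangle=\lim_{T\to\infty}T^{-1}\sum_{t=0}^{T-1}f(t)$.

Let $\Omega$ be a finite subset of the unit circle, closed under conjugation. An *$\Omega$-signal* is a real sequence $f(t)=\sum_{\mu\in\Omega}\hat f(\mu)\mu^t$, $t\in\mathbb Z$. We write $D_\Omega(t)=\sum_{\mu\in\Omega}\mu^t$. The set of products of $j$ elements of $\Omega$, with repetition, is $\Omega^j$, and $\Omega^0=\{1\}$.

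## II. Problem Formulation and Preliminaries

Consider the constrained system and the exosystem

$$x(t+1)=Ax(t)+Bu(t),\qquad z(t)=(x(t),u(t))\in\mathcal Z\subset\mathbb R^{n+m},\tag{1}$$

$$r(t+1)=Sr(t),\qquad r(0)=r\in\mathbb R^q.\tag{2}$$

The output is $y=Cx\in\mathbb R^p$, the desired output is $y_r(t)=Q^eS^tr$, and the tracking error is $e=y-y_r$. A *trajectory* is a solution $z$ of the difference equation in (1). The following assumptions hold throughout.

**(A1)** $(A,B)$ is controllable, and $x$ and $r$ are measured.

**(A2)** $\mathcal Z=-\mathcal Z$ is a bounded polytope with the origin in its interior. Its norm is denoted by $\|\cdot\|_{\mathcal Z}$.

**(A3)** $S$ is diagonalizable, and its set $\Lambda$ of eigenvalues lies on the unit circle.

**(A4)** $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has full row rank for all $\lambda\in\Lambda$.

Apart from the symmetry of $\mathcal Z$, these are the assumptions of [1]. For a given $S$, a *plant* is a tuple $(A,B,C,Q^e,\mathcal Z)$ satisfying them. A *frequency set* is a finite subset $\Omega\supseteq\Lambda$ of the unit circle, closed under conjugation.

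By (A4), the regulator equations

$$A\Pi+B\Gamma=\Pi S,\qquad C\Pi=Q^e\tag{3}$$

are solvable. Three sets of references are compared.

- $\mathcal R^\star$ contains those $r$ for which some trajectory stays in $\mathcal Z$ for $t\ge0$ and has $e(t)\to0$. No controller can track any other reference.
- $\mathcal R_\Omega$ contains those $r$ for which some trajectory is an $\Omega$-signal, stays in $\mathcal Z$, and has $e\equiv0$.
- $\mathcal R_f=\{r:(\Pi S^tr,\Gamma S^tr)\in\mathcal Z\text{ for all }t\}$ is the admissible set of [1] when the terminal set is maximal.

Clearly, $\mathcal R_f\subseteq\mathcal R_\Lambda\subseteq\mathcal R_\Omega\subseteq\mathcal R^\star$. The objective is to determine the *loss*

$$\gamma(\Omega)=\inf\{\rho\ge1:\mathcal R^\star\subseteq\rho\,\mathcal R_\Omega\}.$$

The following standard facts of Kronecker–Weyl theory are used. The closure $G_\Omega$ of $\{(\mu^t)_{\mu\in\Omega}:t\in\mathbb Z\}$ is a compact group, whose characters correspond to the group generated by $\Omega$. For a continuous function on $G_\Omega$, time averages over long windows converge to the Haar integral, uniformly in the position of the window. There are times $t_i\to\infty$ such that $\mu^{t_i}\to1$ for all $\mu\in\Omega$.

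**Lemma 1:** A reference $r$ lies in $\mathcal R^\star$ if and only if some trajectory defined on $\mathbb Z$ stays in $\mathcal Z$ and has $e\equiv0$. The set $\mathcal R^\star$ is a closed, convex, symmetric neighborhood of the origin, and $S\mathcal R^\star=\mathcal R^\star$.

*Proof:* Let $z$ stay in $\mathcal Z$ with $e(t)\to0$, and take $t_i\to\infty$ with $S^{t_i}\to I$. A subsequence of $z(t_i+\cdot)$ converges pointwise to the required trajectory. The converse is immediate. Limits, convex combinations, negatives and shifts of such trajectories give closedness, convexity, symmetry and invariance. Finally, $\mathcal R_f$ contains a neighborhood of the origin. ∎

## III. MPC Controller and Its Loss

In this section, $\mathcal R_\Omega$ is first identified with the set tracked by an MPC controller. Then, the worst-case loss is computed.

### A. MPC Controller

Let $\mathcal W_\Omega$ be the space of trajectories $w=(w_x,w_u)$ that are $\Omega$-signals. By (A1), its dimension is $m|\Omega|$. Fix $N\ge n$ and $\sigma\in(0,1)$, and put $V(w)=\langle\|Cw_x-y_r\|^2\rangle$. At time $t$, minimize

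$$J=\sum_{k=0}^{N-1}\|z(k|t)-w(t+k)\|^2+V(w)\tag{4}$$

over $w\in\mathcal W_\Omega$ and predictions $z(\cdot|t)$ satisfying (1), subject to

$$x(0|t)=x(t),\qquad x(N|t)=w_x(t+N),\qquad w(s)\in\sigma\mathcal Z\ \text{ for all }s\in\mathbb Z.$$

The first optimal input is applied. The problem is convex, but in general it has infinitely many constraints. The next lemma adapts the argument of [3].

**Lemma 2:** Suppose (4) is feasible at $t=0$, as it is for $x(0)=0$. Then it remains feasible, and $e(t)\to0$ if and only if $r\in\sigma\mathcal R_\Omega$.

*Proof:* Let $w^t$ be optimal at time $t$, and put $\xi_t=\|z(t)-w^t(t)\|$. Keeping $w^t$ and shifting the prediction gives feasibility at $t+1$ and $J^*(t+1)\le J^*(t)-\xi_t^2$. Thus, $\xi_t\to0$.

Let $w^\circ$ minimize $V$ over the elements of $\mathcal W_\Omega$ that stay in $\sigma\mathcal Z$. Put $w=(1-\tau)w^t+\tau w^\circ$. By controllability, $x(t)$ can be steered onto $w$ in $N$ steps with deviations $O(\xi_t+\tau)$. Since $\sigma<1$, this is feasible for small $\tau>0$ and large $t$. Hence, for a constant $c$,

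$$V(w^t)\le c(\xi_t+\tau)^2+(1-\tau)V(w^t)+\tau V(w^\circ).$$

Letting $t\to\infty$ and then $\tau\to0$ gives $V(w^t)\to V(w^\circ)$. The projection inequality gives $\langle\|C(w_x^t-w_x^\circ)\|^2\rangle\le V(w^t)-V(w^\circ)$. All norms on $\Omega$-signals are equivalent, so $y(t)-Cw^\circ_x(t)\to0$. Finally, the $\Omega$-signal $Cw_x^\circ-y_r$ tends to zero exactly when it vanishes, that is, when $r\in\sigma\mathcal R_\Omega$. ∎

### B. Kernels

A *kernel* for $(\Lambda,\Omega)$ is a scalar $\Omega$-signal $\kappa$ with $\hat\kappa(\lambda)=1$ for all $\lambda\in\Lambda$. Define

$$L(\Lambda,\Omega)=\min\{\langle|\kappa|\rangle:\kappa\text{ is a kernel for }(\Lambda,\Omega)\}\ge1.$$

In particular, $L(\Lambda,\Lambda)=\langle|D_\Lambda|\rangle$ is the Lebesgue constant of $\Lambda$. The following construction is of the type used in [9], [10]. The lexicographic counting device comes from the theory of sumsets [13].

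**Lemma 3:** For every integer $\ell\ge1$,

$$L(\Lambda,\Lambda^{2\ell-1})\le\sqrt{1+\frac{q-1}{\ell}},\qquad|\Lambda^{2\ell-1}|\le\binom{q+2\ell}{q}.$$

*Proof:* Write each element of $\Lambda^j$ as a product of $j$ elements of $\Lambda$, using the lexicographically least exponent vector. Let $E_j$ be the set of these vectors. If $\alpha\in E_\ell$ and $\alpha_i>0$, then $\alpha-\mathbf e_i\in E_{\ell-1}$, since otherwise $\alpha$ would not be least. Thus,

$$\ell|E_\ell|=\sum_{\alpha\in E_\ell}\sum_i\alpha_i\le\sum_{\beta\in E_{\ell-1}}\sum_i(\beta_i+1)\le(\ell-1+q)|E_{\ell-1}|.$$

Put $\kappa=D_{\Lambda^\ell}D_{\Lambda^{\ell-1}}/|\Lambda^{\ell-1}|$. For $\lambda\in\Lambda$ and $\mu\in\Lambda^{\ell-1}$, we have $\lambda\bar\mu\in\Lambda^\ell$. Hence, $\hat\kappa(\lambda)=1$. The Cauchy–Schwarz inequality gives $\langle|\kappa|\rangle^2\le|E_\ell|/|E_{\ell-1}|$, which proves the first bound. The second follows by counting exponent vectors. ∎

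### C. Worst-Case Loss

**Theorem 1:** Let $S$ satisfy (A3), and let $\varepsilon>0$.

(i) For every plant and every frequency set, $\mathcal R^\star\subseteq L(\Lambda,\Omega)\,\mathcal R_\Omega$.

(ii) There is a plant with two inputs, one output and no invariant zeros such that $\gamma(\Omega)\ge L(\Lambda,\Omega)/(1+2\varepsilon)$ for all frequency sets $\Omega$ simultaneously.

(iii) For each fixed $\Omega$, the same inequality holds for some such plant whose only effective constraint is input saturation.

In particular, the supremum of $\gamma(\Omega)$ over all plants equals $L(\Lambda,\Omega)$.

*Proof:* (i) Take $r\in\mathcal R^\star$, a trajectory $z$ from Lemma 1, and an optimal kernel $\kappa$. Along a subsequence of $T$, the limits

$$(x_\mu,u_\mu)=\lim\frac1T\sum_{s=0}^{T-1}\mu^{-s}z(s),\qquad\mu\in\Omega,$$

exist. Since $z$ is bounded, $Ax_\mu+Bu_\mu=\mu x_\mu$. Moreover, $Cx_\mu=\hat y_r(\mu)$, which is zero outside $\Lambda$. Thus,

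$$w(t)=\sum_{\mu\in\Omega}\hat\kappa(\mu)(x_\mu,u_\mu)\mu^t=\lim\frac1T\sum_{s=0}^{T-1}\kappa(t-s)z(s)$$

lies in $\mathcal W_\Omega$ and has output $y_r$. The last expression gives $\|w(t)\|_{\mathcal Z}\le\langle|\kappa|\rangle$.

(ii) Choose eigenvectors $b_\lambda$ of $S$ with $b_{\bar\lambda}=\bar b_\lambda$, and a real row vector $Q^e$ with $Q^eb_\lambda=1$ for all $\lambda\in\Lambda$. Then, every scalar $\Lambda$-signal is a desired output. Consider the system

$$x(t)=\big(u_1(t-1),\dots,u_1(t-h),u_2(t-1)\big),\qquad y=\sum_{i=1}^hf_ix_i+x_{h+1}.\tag{5}$$

It is controllable. Because of the second input, the matrix in (A4) has full row rank for every complex $\lambda$. Put $F(\mu)=\sum_if_i\mu^{-i}$.

By Lemma 3, some frequency set $\Omega^\circ$ has a kernel $\kappa^\circ$ with $\langle|\kappa^\circ|\rangle<1+\varepsilon$. Take $h\ge|\Omega^\circ|$ so large that every average of $|\kappa^\circ|$ over $h$ consecutive steps is at most $1+\varepsilon$. By interpolation, choose real $f_i$ with $F=1$ on $\Lambda$ and $F=0$ on $\Omega^\circ\setminus\Lambda$. Define $\mathcal Z$ by

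$$\frac1h\sum_{i=1}^h|x_i|\le1+\varepsilon,\qquad|u_1|\le h(1+\varepsilon),\qquad|u_2|,|x_{h+1}|\le\varepsilon.$$

The input $(\kappa^\circ,0)$ satisfies these constraints and produces $y=D_\Lambda$. Thus, the corresponding $r$ lies in $\mathcal R^\star$.

Suppose $r\in\rho\mathcal R_\Omega$. Then, some trajectory in $\mathcal W_\Omega$ stays in $\rho\mathcal Z$ and has output $D_\Lambda$. It satisfies $\hat u_1(\lambda)+\hat x_{h+1}(\lambda)=1$ on $\Lambda$. Let $g$ be the part of $x_{h+1}$ with frequencies in $\Lambda$. Then, $u_1+g$ is a kernel for $(\Lambda,\Omega)$, and Parseval's identity gives

$$L(\Lambda,\Omega)\le\langle|u_1|\rangle+\langle x_{h+1}^2\rangle^{1/2}\le\rho(1+2\varepsilon).$$

(iii) $L(\Lambda,\Omega)$ is the distance in $L^1(G_\Omega)$ from $D_\Lambda$ to the $(\Omega\setminus\Lambda)$-signals. By the Hahn–Banach theorem, there is a real function $v$ on $G_\Omega$ with $|v|\le1$ and

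$$\hat v=0\text{ on }\Omega\setminus\Lambda,\qquad\sum_{\lambda\in\Lambda}\hat v(\lambda)=L(\Lambda,\Omega).$$

Apply Lemma 3 to $\Omega$ in place of $\Lambda$, and convolve $v$ with the resulting kernel. This preserves the displayed identities. It turns $v$ into an $\Omega^\circ$-signal with $\Omega^\circ\supseteq\Omega$ and $|v|\le1+\varepsilon$.

Use (5) with $F=1$ on $\Omega$ and $F=0$ on $\Omega^\circ\setminus\Omega$. Impose $|u_1|\le1+\varepsilon$, $|u_2|\le\varepsilon$, and the same bounds on the delayed inputs in $x$. The input $(v,0)$ produces a $\Lambda$-signal with $y(0)=L(\Lambda,\Omega)$. On the other hand, every trajectory in $\mathcal W_\Omega$ has $y=u_1+x_{h+1}$. If it stays in $\rho\mathcal Z$, then $|y(0)|\le\rho(1+2\varepsilon)$. ∎

**Remark 1:** By Lemmas 2 and 3 and Theorem 1(i), every interior point of $\mathcal R^\star$ is tracked from $x(0)=0$ by some controller (4). If $m=p$ and the plant has no invariant zero on the unit circle, then $\mathcal R_\Omega=\mathcal R_f$ for all $\Omega$, and hence $\mathcal R_f=\mathcal R^\star$; compare [6]. Thus, loss requires redundant inputs or zeros on the unit circle.

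### D. A Fixed Solution of the Regulator Equations

Controller (4) can select a separate steady state for each reference, whereas [1] fixes $(\Pi,\Gamma)$ in advance. The next result is a dynamic version of the Kadec–Snobar bound [14], proved in the same way from John's theorem [15]. Static square-root bounds for affine policies appear in [16].

**Theorem 2:** For every plant, (3) has a solution for which $\mathcal R^\star\subseteq\sqrt q\,\mathcal R_f$.

*Proof:* After factoring out the unobservable subspace of $(Q^e,S)$, we may assume that $\mathcal R^\star$ is bounded. By Lemma 1, it is a symmetric convex body preserved by $S$. Choose coordinates in which its unique enclosing ellipsoid of least volume is the unit ball. Then, $S'S=I$.

John's theorem gives unit vectors $r_i\in\mathcal R^\star$ and weights $c_i>0$ with $\sum_ic_ir_ir_i'=I$ and $\sum_ic_i=q$. Let $z_i$ be the trajectory of Lemma 1 for $r_i$. Along a subsequence, define

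$$W=\begin{bmatrix}\Pi\\\Gamma\end{bmatrix}=\lim\frac1T\sum_{t=0}^{T-1}\sum_ic_iz_i(t)(S^tr_i)'.$$

Since $(S^tr_i)'=(S^{t+1}r_i)'S$, we have $A\Pi+B\Gamma=\Pi S$. Since $Cx_i(t)=Q^eS^tr_i$, we have $C\Pi=Q^e$. By the Cauchy–Schwarz inequality,

$$\|Wr\|_{\mathcal Z}\le\sup_t\sum_ic_i|r_i'S^{-t}r|\le\sqrt q\,\|r\|.$$

For $r\in\mathcal R^\star$, we have $\|S^tr\|\le1$. Thus, $WS^tr\in\sqrt q\,\mathcal Z$ for all $t$. ∎

**Remark 2:** If $\mathcal Z$ is not symmetric but $-\mathcal Z\subseteq a\mathcal Z$, then $\mathcal Z\subseteq a(\mathcal Z\cap-\mathcal Z)$. Hence, Theorem 1(i) and Theorem 2 hold with the additional factor $a$.

## IV. Periodic and Non-periodic Cases

In this section, the number of frequencies needed to reduce the loss is determined.

### A. Periodic Case

**Lemma 4:** $L(\Lambda,\Omega)=1$ if and only if $\Omega$ contains every product of an odd number of eigenvalues of $S$.

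*Proof:* Sufficiency follows from Lemma 3 as $\ell\to\infty$. Conversely, let $\kappa$ be a kernel with $\langle|\kappa|\rangle=1$. For $\lambda\in\Lambda$, the nonnegative function $|\kappa(t)|-\kappa(t)\operatorname{Re}\lambda^t$ has mean zero, so it vanishes. Thus, $\lambda^t=\operatorname{sign}\kappa(t)$ whenever $\kappa(t)\ne0$. The same identity then holds for every odd product $\mu$. Hence, $\hat\kappa(\mu)=1$ and $\mu\in\Omega$. ∎

**Remark 3:** A frequency set with no loss on any plant therefore exists exactly when $S$ is periodic. If $S$ has least period $k_0$ and $1\in\Lambda$, all $k_0$th roots of unity are required. This is the parameterization of [3], which has 192 variables for $m=2$ and $k_0=96$. Omitting any conjugate pair of these frequencies loses references on some saturated plant with two inputs.

### B. Non-periodic Case

Define

$$L_M(\Lambda)=\inf_{|\Omega|\le M}L(\Lambda,\Omega),\qquad M(\Lambda,\rho)=\min\{M:L_M(\Lambda)\le\rho\}.$$

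By Theorem 1(i) and (ii), $L_M(\Lambda)=\sup_{\text{plants}}\inf_{|\Omega|\le M}\gamma(\Omega)$. Thus, the lower bounds below apply even when the frequencies are chosen with knowledge of the plant.

The exosystem is called *independent* if $q=2d$, $\Lambda=\{\mathrm e^{\pm\mathrm i\omega_j}\}_{j=1}^d$, and $\omega_1,\dots,\omega_d,\pi$ are linearly independent over $\mathbb Q$. Almost every choice of the $\omega_j$ has this property.

For such an exosystem, consider a kernel with $|\Omega|\le M$ and $\langle|\kappa|\rangle\le\rho$. Average its translates over the subgroup of $G_\Omega$ on which the characters in $\Lambda$ equal one. This deletes all terms outside the group generated by $\Lambda$ and does not increase the $L^1$ norm. With $\theta_j=\omega_jt$, the result is a real trigonometric polynomial on the torus $\mathbb T^d$, with at most $M$ terms, such that

$$\hat\kappa(\pm\mathbf e_j)=1,\qquad\int|\kappa|\le\rho,\qquad|\hat\kappa|\le\rho,\qquad|\kappa|\le M\int|\kappa|.\tag{6}$$

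All integrals over $\mathbb T^d$ are normalized. The next proof tests $\kappa$ against Riesz products and extracts a linear term, a device related to [17].

**Lemma 5:** If the exosystem is independent, $\rho>1$ and $L_M(\Lambda)\le\rho$, then

$$\text{(i)}\ \ M\ge(6\rho)^{q/(36\rho^2)},\qquad\qquad\text{(ii)}\ \ 2M\ge\big(9(\rho-1)\big)^{-d/2}.$$

*Proof:* Both bounds are continuous in $\rho$, so we may assume that a kernel satisfying (6) exists.

(i) For real $v$, put

$$\phi(v)=\operatorname{Im}\int\kappa\prod_{j=1}^d(1+2\mathrm iv\cos\theta_j)=\operatorname{Im}\sum_{\alpha\in\{0,\pm1\}^d}\hat\kappa(\alpha)(\mathrm iv)^{|\alpha|}.$$

The linear coefficient of $\phi$ is $q$, and $|\phi(v)|\le\rho(1+4v^2)^{d/2}\le\rho\,\mathrm e^{qv^2}$.

For an integer $1\le\ell\le q$, put $a=\sqrt{\ell/q}$, and let $\phi_\ell$ be the part of $\phi$ of degree at most $\ell$. On $[-a,a]$,

$$|\phi-\phi_\ell|\le\rho Ma^{\ell+1},\qquad0\le(1-v^2/a^2)^\ell\le\mathrm e^{-qv^2}.$$

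Thus, the polynomial $\phi_\ell(v)(1-v^2/a^2)^\ell$ is bounded there by $\rho(1+Ma^{\ell+1})$. Its degree is at most $3\ell$, and its linear coefficient is $q$. Bernstein's inequality bounds this coefficient by $3\ell/a$ times the maximum modulus. Hence,

$$1\le3a\rho\,(1+Ma^{\ell+1}).\tag{7}$$

Put $\xi=36\rho^2$ and $\ell=\lfloor q/\xi\rfloor$. If $\ell\ge1$, then $a\le1/(6\rho)$, and (7) gives $M\ge a^{-\ell-1}\ge(6\rho)^{q/\xi}$. If $\ell=0$, then $\xi>\max\{q,36\}$, so $(\log\xi)/\xi\le(\log q)/q$. In this case, $(6\rho)^{q/\xi}\le\sqrt q\le M$.

(ii) Put $U=d^{-1}\sum_j(1-|\cos\theta_j|)$ and $\eta=2(\rho-1)$. Since $\int\kappa\cos\theta_j=1$, we have $\int|\kappa|U\le\rho-1$. Thus, the integral of $|\kappa|$ over $\{U>\eta\}$ is at most $\frac12\le\frac12\int|\kappa|$. By the last bound in (6), the set $\{U\le\eta\}$ has measure at least $1/(2M)$.

On $[0,\pi/2]$, we have $1-\cos\theta\ge4\theta^2/\pi^2$. By Markov's inequality, the same measure is at most

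$$\Big(\mathrm e^{b\eta}\int_0^1\mathrm e^{-bv^2}dv\Big)^d\le\Big(\frac{\mathrm e^{b\eta}}2\sqrt{\frac\pi b}\Big)^d$$

for every $b>0$. For $b=1/(2\eta)$, this equals $(\pi\mathrm e(\rho-1))^{d/2}$, and $\pi\mathrm e<9$. ∎

**Theorem 3:** Let $1<\rho\le\sqrt q$, and put

$$\Phi=\frac q{\rho^2}\log\frac{\rho^2}{\rho-1}.$$

Every exosystem of order $q$ satisfying (A3) has $\log M(\Lambda,\rho)\le16\,\Phi$. Every independent one has $\log M(\Lambda,\rho)\ge\Phi/108$.

*Proof:* Put $Y=\rho^2/(\rho-1)$, so that $Y\ge\max\{4,\rho\}$. Apply Lemma 3 with $\ell=\lceil q/(\rho^2-1)\rceil\le2q/(\rho^2-1)$. It gives $M:=M(\Lambda,\rho)\le\binom{q+2\ell}{q}$. If $\rho\ge2$, then

$$\log M\le2\ell\log\big(\mathrm e(1+q/(2\ell))\big)\le\frac{16q}{3\rho^2}\log(\mathrm e\rho^2)\le16\Phi.$$

If $\rho\le2$, then

$$\log M\le q\log\big(\mathrm e(1+2\ell/q)\big)\le q\log(2\mathrm eY)\le12\Phi.$$

Now let the exosystem be independent. If $\rho\ge1.01$, then $Y\le101\rho\le(6\rho)^3$, and Lemma 5(i) gives $\log M\ge\Phi/108$. If $\rho<1.01$, Lemma 5(ii) gives $M^2\ge2M\ge(\rho-1)^{-q/8}$. Since $Y\le(\rho-1)^{-2}$ in this range, $\log M\ge\Phi/32$. ∎

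**Remark 4:** A steady state that is a polynomial of degree $\ell\le q$ in $r(t)$, in the spirit of [8], has its frequencies in $\bigcup_{j\le\ell}\Lambda^j$. For this set and an independent exosystem, $\phi=\phi_\ell$, so the term with $M$ disappears from (7). The worst-case loss is then at least $\frac13\sqrt{q/\ell}$.

Sharper results hold in two regimes. Let $g$ be a standard normal variable. For odd $s$, define

$$\beta_s=\min\{\mathbb E|P(g)|:P\text{ a real polynomial},\ \deg P\le s,\ \mathbb E[gP(g)]=1\}.$$

The minimizer can be taken odd. Thus, $\beta_1=\sqrt{2/\pi}$, while $P(g)=g^3/3$ gives $\beta_3\le\frac23\beta_1$.

**Theorem 4:**

(i) Fix an odd $s\ge1$ and $\delta\in(0,2]$. For independent exosystems and $q^s\le M\le q^{s+2-\delta}$,

$$L_M(\Lambda)=(\beta_s+o(1))\sqrt q\qquad\text{as }q\to\infty.$$

(ii) Fix a non-periodic $S$ satisfying (A3), and let $d\ge1$ be the rank of the group generated by $\Lambda$. Then $L_M(\Lambda)=1+\Theta(M^{-2/d})$ as $M\to\infty$, with constants depending on $S$.

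*Proof:* (i) Put $X=2q^{-1/2}\sum_j\cos\theta_j$. As $q\to\infty$, $X$ converges to $g$ in distribution and in all moments. For an odd minimizer $P$, put $\kappa=\sqrt q\,P(X)/\int XP(X)$. By symmetry, its $q$ coefficients at $\pm\mathbf e_j$ are equal. Their sum is $\sqrt q\int\kappa X=q$, so $\kappa$ is a kernel. It has at most $|\Lambda^s|\le q^s$ terms, and $\int|\kappa|=(\beta_s+o(1))\sqrt q$. This proves the upper bound.

For the lower bound, fix $0<b<\beta_s$. We first show that there is a finite sum $f(v)=\sum_ia_i\sin(\zeta_iv)$ with

$$|f|\le1,\qquad\mathbb Ef^{(1)}(g)=b,\qquad\mathbb Ef^{(j)}(g)=0\quad(j\text{ odd},\ 3\le j\le s).\tag{8}$$

Integration by parts gives $\mathbb Ef^{(j)}(g)=\mathbb E[f(g)H_j(g)]$, where $H_j$ is the monic Hermite polynomial. As $f$ ranges over sine sums with $|f|\le1$, the vectors of these moments for odd $j\le s$ form a convex set. Its support function at $P=\sum_jP_jH_j$ is $\mathbb E|P(g)|$. Indeed, one can periodize $\operatorname{sign}P$ from a long symmetric interval and take Fejér means. If $(b,0,\dots,0)$ were not in this set, separation would give $P\ne0$ with $bP_1\ge\mathbb E|P(g)|$. Since $P_1=\mathbb E[gP(g)]$, this contradicts $b<\beta_s$. Thus, $f$ exists.

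Put $\psi=f(X)$. Below, constants depend only on $f$ and $s$. By the Jacobi–Anger expansion, the coefficient of $\mathrm e^{\mathrm i\zeta X}$ at $\alpha$ is $\mathrm i^{|\alpha|}\prod_jJ_{|\alpha_j|}(2\zeta/\sqrt q)$. The Bessel functions satisfy $|J_k(2v)|\le|v|^k/k!$ and, as $v\to0$,

$$J_k(2v)=\frac{v^k}{k!}\big(1+O(v^2)\big),\qquad J_0(2v)=\mathrm e^{-v^2+O(v^4)}.$$

Consequently, $|\hat\psi(\alpha)|\le(c/\sqrt q)^{|\alpha|}$ for all $\alpha\ne0$. Since $\mathbb E\,\mathrm e^{\mathrm i\zeta g}=\mathrm e^{-\zeta^2/2}$, we also obtain

$$\hat\psi(\alpha)=q^{-|\alpha|/2}\Big(\frac{\mathbb Ef^{(|\alpha|)}(g)}{\prod_j|\alpha_j|!}+O(q^{-1})\Big),\qquad|\alpha|\le s.\tag{9}$$

Adding $\pi$ to every $\theta_j$ changes the sign of $\psi$, so $\hat\psi(\alpha)=0$ for even $|\alpha|$.

Let $\kappa$ satisfy (6). Weissler's hypercontractive inequality for the Poisson semigroup [18], applied in each coordinate, states that

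$$\sum_\alpha\tau^{|\alpha|}|\hat\kappa(\alpha)|^2\le\|\kappa\|_{L^{1+\tau}}^2,\qquad0<\tau\le1.$$

Take $\tau=1/\log q$. By (6), $\|\kappa\|_{L^{1+\tau}}\le\rho M^\tau\le\mathrm e^{s+2}\rho$. At most $q^j$ indices have $|\alpha|=j$. Hence, (8) and the estimates for $\hat\psi$ give

$$\sum_{|\alpha|\ge3,\ \hat\kappa(\alpha)\ne0}\tau^{-|\alpha|}|\hat\psi(\alpha)|^2\le O\Big(\frac{\log^sq}{q^2}\Big)+M\Big(\frac{c^2\log q}q\Big)^{s+2}=o(1).$$

By the Cauchy–Schwarz inequality, the indices with $|\alpha|\ge3$ contribute $o(\rho)$ to $\int\kappa\psi$. By (9), those with $|\alpha|=1$ contribute $(b+o(1))\sqrt q$. Since $\int\kappa\psi\le\rho$, we obtain $\rho\ge(b-o(1))\sqrt q$. Letting $b\to\beta_s$ proves (i).

(ii) $\Lambda$ contains $d$ multiplicatively independent elements. A kernel for $\Lambda$ is also a kernel for these elements and their conjugates. Thus, Lemma 5(ii) gives $L_M(\Lambda)-1\ge\frac19(2M)^{-2/d}$.

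Conversely, write the group generated by $\Lambda$ as the direct product of a finite group $H$ and a free abelian group with generators $\mathrm e^{\mathrm i\omega_1},\dots,\mathrm e^{\mathrm i\omega_d}$. The Jackson kernel $K_\ell$ is an even nonnegative trigonometric polynomial with mean one and degree at most $2\ell$. Each fixed coefficient of $K_\ell$ is $1-O(\ell^{-2})$. Hence, $\kappa_0(t)=D_H(t)\prod_jK_\ell(\omega_jt)$ is nonnegative, has mean one, and has coefficients $1-O(\ell^{-2})$ on $\Lambda$. Therefore,

$$\kappa_0(t)+\sum_{\lambda\in\Lambda}\big(1-\hat\kappa_0(\lambda)\big)\lambda^t$$

is a kernel with $O(\ell^d)$ terms and norm $1+O(\ell^{-2})$. ∎

**Remark 5:** For $s=1$, Theorem 4(i) says that the worst-case loss remains $(1+o(1))\sqrt{2q/\pi}$ when the number of frequencies grows from $q$ to $q^{3-\delta}$. With $q^3$ frequencies, the leading constant falls by at least one third. Since $\mathcal R_f\subseteq\mathcal R_\Lambda$, the bound of Theorem 2 is asymptotically sharp up to the factor $\sqrt{2/\pi}$.

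## V. Examples

First, let $\omega/\pi$ be irrational. For one sinusoid, $\Lambda=\{\mathrm e^{\pm\mathrm i\omega}\}$, and the worst-case loss with $\Omega=\Lambda$ is $\langle|2\cos\omega t|\rangle=4/\pi$. With a constant term added, as in harmonic MPC [4], it is

$$\langle|1+2\cos\omega t|\rangle=\frac13+\frac{2\sqrt3}{\pi}\approx1.436.$$

Thus, under (A1)–(A4), this parameterization admits every trackable reference scaled to about 69.6%, and no larger fraction is valid for all plants.

The plants in Theorem 1 can have high order. The next example shows that a large loss also occurs for random plants of order $q/2$. Take an independent exosystem with $q=2d$, in which the $j$th desired output is a sinusoid of frequency $\omega_j$. Consider

$$x(t+1)=Bu(t),\qquad y=x,\qquad\|u\|_\infty\le1,\qquad\|x\|_\infty\le2d,\tag{10}$$

where $B\in\{\pm1\}^{d\times2d}$ has independent uniform entries. After the first step, the state bound follows from the input bound. By [19, Theorem 9], there is an absolute constant $c_0>0$ such that, with probability tending to one as $d\to\infty$,

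$$\|B'v\|_1\ge2c_0d\,\|v\|\quad\text{for all }v\in\mathbb R^d.\tag{11}$$

**Lemma 6:** If (11) holds, then (10) is a plant, and every frequency set satisfies

$$\gamma(\Omega)\ge\frac{c_0\sqrt d}{4\log_2|\Omega|}.$$

*Proof:* By (11), $B$ has full row rank, and $B[-1,1]^{2d}$ contains the ball of radius $2c_0d$. Thus, the output with components $2c_0\sqrt d\cos\omega_jt$ is trackable.

Suppose it is produced by an $\Omega$-signal $u$ with $\|u(t)\|_\infty\le\rho$. Put $\lambda_j=\mathrm e^{\mathrm i\omega_j}$. For each $j$, $\sum_i|\hat u_i(\lambda_j)|\ge c_0\sqrt d$. Hence, some input $u_i$ has $\sum_j|\hat u_i(\lambda_j)|\ge c_0\sqrt d/2$. This sum is the linear coefficient of the polynomial

$$v\mapsto\Big\langle u_i(t)\prod_{j=1}^d\big(1+v\cos(\omega_jt+\arg\hat u_i(\lambda_j))\big)\Big\rangle.$$

For $|v|\le1$, the product is nonnegative with mean one, so the polynomial is bounded by $\rho$. Its terms of degree above $\ell=\lfloor\log_2|\Omega|\rfloor$ contribute at most $\rho|\Omega|2^{-\ell-1}\le\rho$. Bernstein's inequality for the remaining terms gives $c_0\sqrt d/2\le2\rho\ell$. ∎

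**Remark 6:** For these plants, a bounded loss requires $\exp(c\sqrt q)$ frequencies for some $c>0$. In contrast, solving $Bu(t)=y_r(t+1)$ within the input bounds at each step loses nothing. The lower bounds of this article concern the parameterization of the artificial reference and do not apply to arbitrary controllers.

## VI. Conclusion

In this article, the loss caused by restricting an artificial reference to finitely many frequencies has been determined for linear plants with symmetric polytopic constraints. Its worst case is the constant $L(\Lambda,\Omega)$, and a suitable solution of the regulator equations keeps it at most $\sqrt q$. For periodic references, the loss vanishes on all plants exactly when all odd products of the eigenvalues are included. For non-periodic references, the worst-case loss never vanishes, and for independent sinusoids a bounded worst-case loss requires exponentially many frequencies. The best constants in Theorems 2 and 3 remain open.

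## References

[1] S. Han, B. Hou, Y. Zhang, X. Shi, and X. Zhao, "Model predictive control for tracking bounded references with arbitrary dynamics," arXiv:2503.20490, 2025.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[3] D. Limon, M. Pereira, D. Muñoz de la Peña, T. Alamo, C. N. Jones, and M. N. Zeilinger, "MPC for tracking periodic references," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] P. Krupa, D. Limon, A. Bemporad, and T. Alamo, "Harmonic model predictive control for tracking sinusoidal references and its application to trajectory tracking," arXiv:2310.16723, 2023.

[5] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564, 2026.

[6] Z. Lin, A. A. Stoorvogel, and A. Saberi, "Output regulation for linear systems subject to input saturation," *Automatica*, vol. 32, pp. 29–47, 1996.

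[7] S. Galeani, A. Serrani, G. Varano, and L. Zaccarian, "On input allocation-based regulation for linear over-actuated systems," *Automatica*, vol. 52, pp. 346–354, 2015.

[8] G. Valmorbida and S. Galeani, "Nonlinear output regulation for over-actuated linear systems," in *Proc. IEEE CDC*, 2013, pp. 4485–4490.

[9] M. Bożejko and A. Pełczyński, "An analogue in commutative harmonic analysis of the uniform bounded approximation property of Banach space," *Séminaire d'analyse fonctionnelle (Polytechnique)*, exp. 9, 1978–1979.

[10] J. Bourgain, "A remark on entropy of Abelian groups and the invariant uniform approximation property," *Studia Math.*, vol. 86, 1987.

[11] P. Ohrysko and M. Wojciechowski, "On the relationships between Fourier–Stieltjes coefficients and spectra of measures," arXiv:1305.3324, 2013.

[12] T. Figiel, W. B. Johnson, and G. Schechtman, "Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I," *Studia Math.*, vol. 89, 1988.

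[13] M. B. Nathanson and I. Z. Ruzsa, "Polynomial growth of sumsets in abelian semigroups," *J. Théor. Nombres Bordeaux*, vol. 14, 2002.

[14] M. I. Kadec and M. G. Snobar, "Some functionals over a compact Minkowski space," *Math. Notes*, vol. 10, 1971.

[15] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[16] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[17] J.-F. Méla, "Mesures $\varepsilon$-idempotentes de norme bornée," *Studia Math.*, vol. 72, 1982.

[18] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," *J. Funct. Anal.*, vol. 37, 1980.

[19] S. Artstein-Avidan, O. Friedland, V. Milman, and S. Sodin, "Polynomial bounds for large Bernoulli sections of $\ell_1^N$," *Israel J. Math.*, vol. 156, 2006; arXiv:math/0601369.
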